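# Optimal Regret Intervals Under Smooth Risk and an Arbitrary Status Quo Policy

Claude

*Autonomous unpublished manuscript*

## Abstract

Guerdan et al. (2024) compare a proposed decision policy with a confounded status quo through a $\delta$-regret interval, which can be built from a sensitivity model, an instrument or a proxy. Their estimation guarantees require that the status quo can be learned. We ask how far a confidence interval must overshoot the $\delta$-regret interval if it is to stay valid for every status quo allowed by the causal assumption. We assume that the true risk is $\beta$-Hölder on $[0,1]^d$, together with bounds on the risk, the covariate density and the overall selection rates. For five performance measures, we find the optimal overshoot when the analyst's nuisance estimates happen to be exact. For $\beta<d/4$, it is of order $n^{-4\beta/(d+4\beta)}$ under a sensitivity model with fixed parameter $\Lambda>1$, and $n^{-2\beta/d}$ under an instrument with unknown assignment probabilities. Both rates become $n^{-1/2}$ for $\beta>d/4$. Under a single treatment proxy, the overshoot does not shrink for any $\beta$. We also determine the dependence on $\Lambda$. For $\beta<d/4$, the overshoot is polynomially smaller with confounding than without it.

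## 1. Introduction

An organization that wants to replace human decisions with a model needs evidence that the model would do better. Outcomes are usually recorded only for the cases that humans selected, and humans select using information absent from the records. Guerdan, Coston, Holstein and Wu (2024) address this problem with the *$\delta$-regret interval*, which bounds the performance difference directly so that uncertainty shared by the two policies cancels. Their construction accepts any causal assumption that yields pointwise bounds on the unobserved outcome regression.

Estimating that interval involves the selection probability and the outcome regression among selected cases. Under confounding, both depend on the status quo policy. An irregular policy can therefore spoil both nuisance estimates at once, and double robustness offers no protection.

**Example 1.1 (Physician decisions).** Disease risk varies smoothly with age and laboratory values. Physicians follow undocumented cutoffs and examine some patients more closely than others. Both the testing rate and the yield among tested patients can then be irregular.

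**Example 1.2 (Case assignment).** Judges differ in leniency, which provides an instrument. Cases reach them through unrecorded scheduling rules that depend on covariates. The assignment probabilities can then be irregular too.

In this work, we assume smoothness only of the true risk $\mathbb E[Y(1)\mid X]$, which does not depend on the status quo. We require finite-sample coverage whether or not the nuisance estimates are accurate. We then ask how far the interval must extend beyond the population $\delta$-regret interval when they are accurate. Under Assumption 3.1, the answer separates causal assumptions that are interchangeable at the population level.

| Causal assumption | $\beta<d/4$ | $\beta>d/4$ |
|---|---|---|
| Sensitivity model, fixed $\Lambda>1$ | $n^{-4\beta/(d+4\beta)}$ | $n^{-1/2}$ |
| No confounding, $\Lambda=1$ | $n^{-2\beta/d}$ | $n^{-1/2}$ |
| Instrument, unknown assignment | $n^{-2\beta/d}$ | $n^{-1/2}$ |
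| Single treatment proxy | $1$ | $1$ |

*Table 1. Optimal order of the expected overshoot with exact nuisance estimates, for a non-constant proposed policy (Corollary 6.3).*

The first row comes from a second kind of cancellation. A sensitivity model with $\Lambda>1$ confines the status quo to a region with a curved boundary. Undetected variation in its selection rate therefore makes the estimated bound more conservative, which offsets part of the bias that the same variation causes.

Our contributions are as follows.

- We map sensitivity models and instruments to a common moment inequality, with curvature of order $\Lambda-1$ for the former and zero for the latter (§4).
- We construct regret intervals that are valid in finite samples for all nuisance estimates and pay only the squared nuisance error (§5).
- We prove lower bounds that match the intervals' overshoot at exact nuisance estimates, uniformly over bounded $\Lambda$ when $\beta\ne d/4$. We also show that the proximal interval cannot be approached (§6).

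Proofs are in the appendices.

## 2. Related Work

Rambachan et al. (2022) develop debiased estimators for bounds on predictive performance, and Guerdan et al. (2024) give plug-in and doubly robust estimators for regret bounds. Yadlowsky et al. (2022) treat Rosenbaum's model, and Ghassami et al. (2023) treat proxies. These guarantees depend on nuisance convergence rates. Dorn et al. (2021) show that some nuisance errors only make marginal sensitivity bounds more conservative. We use a one-sided bias in the same spirit. Their confidence intervals still need a product-rate condition, while ours need none. Ji et al. (2023) obtain covariate-assisted bounds that are valid for arbitrary fits in randomized experiments, where assignment probabilities are known.

Without confounding, Robins and Ritov (1997) show that some regularity is needed when the propensity score is unknown. The closest work on validity is Armstrong and Kolesár (2021), who also restrict only the outcome regression. They assume no confounding and condition on the realized decisions, and root-$n$ inference then requires $d/2$ derivatives. Robins et al. (2009) obtain the exponent $4\beta/(d+4\beta)$ for unconfounded estimation when *both* regressions are $\beta$-smooth. Bonvini et al. (2024) combine smoothness with assumed nuisance error bounds. In our setting the smooth function is only partially identified, and no observable regression need be smooth.

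We borrow two standard tools. The first is the use of U-statistics to measure the error of a preliminary estimate (Robins and van der Vaart, 2006; Liu et al., 2020). The second is the random-sign lower bound construction (Ingster and Suslina, 2003; Robins et al., 2009). Our contribution is the confounded analysis: to our knowledge, the dependence on $\Lambda$ and the separation between causal assumptions are new. The case $\Lambda=1$ serves as a benchmark.

## 3. Preliminaries

Let $X\in[0,1]^d$ be covariates with density $f$. Let $D\in\{0,1\}$ be the status quo decision and $Y=Y(1)\in\{0,1\}$ the outcome under selection. We observe $n\ge2$ independent copies of $O=(X,D,DY)$, along with a binary instrument or proxy $Z$ when one is used. The proposed policy selects with known probability $\pi(X)$, independently of everything else given $X$. It may be any measurable function, including a deterministic rule. Write

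$$e(x)=P(D=1\mid x)\in(0,1),\qquad \mu_i(x)=\mathbb E[Y\mid D=i,x],\qquad \mu(x)=\mathbb E[Y\mid x].$$

We call $\mu$ the *risk*. Let $s=\mathbb E\,\pi(X)$, $\bar e=\mathbb E D$ and $\bar q=\mathbb E[DY]$.

**Assumption 3.1 (Smooth risk).** For known $\beta,L>0$ and $\eta\in(0,1/2)$:

1. $\eta\le f\le1/\eta$, and $\mu(x),s,\bar e\in[\eta,1-\eta]$.
2. With $\ell=\lceil\beta\rceil-1$, the partial derivatives of $\mu$ of orders $1,\dots,\ell$ are bounded by $L$. Those of order $\ell$ are $(\beta-\ell)$-Hölder with constant $L$.

We assume no smoothness of $f$, $e$ or $\mu_1$, and no uniform overlap.

### 3.1. Regret Bound Identification

Put $w_1=\pi$ and $w_0=1-\pi$. Let $\theta_t=\mathbb E[w_t(X)\mu(X)]$ and $\theta=\theta_0+\theta_1$. The regret $R^*$ is the performance of $\pi$ minus that of the status quo. It equals $F(\theta_1,\theta_0,s,\bar e,\bar q)$, where $F$ depends on the measure:

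| Measure | $F$ |
|---|---|
| Utility | $(u_{11}+u_{00}-u_{10}-u_{01})(\theta_1-\bar q)+(u_{10}-u_{00})(s-\bar e)$ |
| True positive rate (TPR) | $(\theta_1-\bar q)/\theta$ |
| True negative rate (TNR) | $(\theta_1-\bar q+\bar e-s)/(1-\theta)$ |
| Positive predictive value (PPV) | $\theta_1/s-\bar q/\bar e$ |
| Negative predictive value (NPV) | $(\theta-\bar q)/(1-\bar e)-\theta_0/(1-s)$ |

Here $u_{ay}$ is the utility of action $a$ under outcome $y$, and we assume $u_{11}+u_{00}>u_{10}+u_{01}$. Every result below holds for each of the five measures.

**Assumption 3.2 (Causal assumption).** One of the following holds, and the analyst knows which.

**(S) Sensitivity model.** For a known $\Lambda=1+\gamma\in[1,\Lambda_0]$, we have $\underline\tau(\mu_1)\le\mu_0\le\overline\tau(\mu_1)$, where either

$$\underline\tau(y)=\frac y\Lambda,\quad \overline\tau(y)=\Lambda y\qquad\text{or}\qquad \underline\tau(y)=\frac{y}{\Lambda-\gamma y},\quad\overline\tau(y)=\frac{\Lambda y}{1+\gamma y}.$$

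The first pair is the one Guerdan et al. use for the marginal sensitivity model (MSM) of Tan (2006). We do not truncate it at one. The second pair gives the sharp bounds under Rosenbaum's model with $\Gamma=\Lambda$.

**(IV) Instrument.** $Y\perp Z\mid X$, and the assignment probabilities $\lambda_z(x)=P(Z=z\mid x)$ are positive and unknown. With $q_y(x,z)=P(D=1,Y=y\mid x,z)$, this gives $\max_zq_1(x,z)\le\mu(x)\le1-\max_zq_0(x,z)$. In this case we set $\gamma=0$.

**(P) Treatment proxy.** With $\mu_1(x,z)=\mathbb E[Y\mid D=1,x,z]$, we have $\min_z\mu_1(x,z)\le\mu_0(x)\le\max_z\mu_1(x,z)$.

Since $\mu=e\mu_1+(1-e)\mu_0$, each case gives identified bounds $\underline g\le\mu\le\overline g$. Let $\underline\theta_t=\mathbb E[w_t\underline g]$ and $\overline\theta_t=\mathbb E[w_t\overline g]$. The $\delta$-regret interval of Guerdan et al. is

$$I_\delta(P)=\{F(\theta_1,\theta_0,s,\bar e,\bar q):\ \theta_t\in[\underline\theta_t,\overline\theta_t],\ 0<\theta<1\}.$$

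In their notation $\theta_t=v_1(t,0)+v_1(t,1)$, so this rectangle is a translate of their uncertainty set.

### 3.2. Problem Formulation

The analyst holds a *pilot*, meaning nuisance estimates that are fixed or fitted on an independent fold. We measure its error $\varepsilon$ with $L_2(P)$ norms.

- Under (S), a pilot consists of functions $\hat e\in[\eta,1]$ and $\hat\mu_1\in[0,1]$. Its error is $\varepsilon^2=\|\hat e-e\|^2+\|\hat\mu_1-\mu_1\|^2$.
- Under (IV), it consists of $\hat\lambda_z\in[\eta,1]$ and $\hat q_y\in[0,1]$. Let $\hat z_y(x)$ maximize $\hat q_y(x,\cdot)$. Then $\varepsilon^2$ is the sum of the squared errors of all $\hat\lambda_z$ and $\hat q_y(\cdot,z)$, plus the selection loss $\sum_y\mathbb E[\max_zq_y(X,z)-q_y(X,\hat z_y(X))]$.
- Under (P), it is any guess at the conditional law of the observations given $X$.

A pilot is *exact* if it equals the true nuisance functions.

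**Definition 3.3 (Validity and overshoot).** Fix $\alpha\in(0,1)$. An interval procedure $\hat I$ is *valid* if $P(R^*\in\hat I)\ge1-\alpha$ for every pilot and every law satisfying Assumptions 3.1 and 3.2. Its *overshoot* is

$$\operatorname{ov}(\hat I)=\sup_{r\in\hat I}\operatorname{dist}(r,I_\delta(P)),$$

with value zero if $\hat I$ is empty.

If $I_\delta(P)$ excludes zero by a margin larger than the overshoot, then so does $\hat I$.

Constants $c,C>0$ may depend on $d,\beta,L,\eta,\Lambda_0,\alpha$ and the utilities. In lower bounds they may also depend on $\pi$. They never depend on $n$, $\Lambda$ or the pilot. With $\gamma_n=\max\{\gamma,n^{-2\beta/d}\}$, define

$$r_n(\gamma)=\begin{cases}n^{-\frac{4\beta}{d+4\beta}}\;\gamma_n^{-\frac{d-4\beta}{d+4\beta}},&\beta<d/4,\\[2pt] n^{-1/2},&\beta\ge d/4.\end{cases}$$

For $\beta<d/4$, this gives $r_n(0)=n^{-2\beta/d}$.

## 4. Mapping Causal Assumptions to Moment Inequalities

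We treat upper bounds on the risk. Lower bounds follow by replacing $Y$ with $1-Y$. This replaces $\overline\tau$ with $y\mapsto1-\underline\tau(1-y)$ and exchanges $q_0$ with $q_1$.

We define a pilot bound $\hat g$, its usual doubly robust score $\psi$, and a weight error $W$. Under (S), put $B=\overline\tau'(\hat\mu_1)$ and $\hat u=\hat e+B(1-\hat e)$, and let

$$\hat g=\hat e\hat\mu_1+(1-\hat e)\overline\tau(\hat\mu_1),\qquad W=\frac{B(D-\hat e)}{\hat e\hat u},$$
$$\psi=DY+(1-D)\overline\tau(\hat\mu_1)+\frac{B(1-\hat e)}{\hat e}D(Y-\hat\mu_1).$$

Under (IV), put $z=\hat z_0(X)$, and let

$$\hat g=1-\hat q_0(X,z),\qquad W=\frac{\mathbb I\{Z=z\}}{\hat\lambda_z}-1,\qquad\psi=\hat g+(1+W)\{1-D(1-Y)-\hat g\}.$$

In both cases $\hat g$, $W$ and $\psi$ are bounded by a constant.

**Lemma 4.1 (Curved moment inequality).** *Under Assumption 3.1 and either (S) or (IV), every pilot satisfies*

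$$\mathbb E[\psi-\mu-(\mu-\hat g)W\mid X]\ \ge\ c\,\gamma\,\mathbb E[W\mid X]^2\tag{1}$$

*and*

$$\mathbb E\Big[\mathbb E[W\mid X]^2+\mathbb E[\psi-\hat g\mid X]^2+\big|\mathbb E[\psi\mid X]-\overline g\big|\Big]\le C\varepsilon^2.\tag{2}$$

*The same holds after replacing $Y$ with $1-Y$.*

To see where the curvature comes from, rewrite $\mu_0\le\Lambda\mu_1$ as

$$P(D=1\mid Y=1,x)\ \ge\ \frac{e(x)}{\Lambda-\gamma e(x)}.$$

The true positive rate of the status quo must lie above a convex function of its selection rate. The doubly robust score replaces this function with its tangent at $\hat e$. The gap between the curve and its tangent produces the right side of (1). When $\Lambda=1$, the curve is a line and the gap vanishes.

## 5. Valid Regret Interval Estimation

Fix $w\in\{w_0,w_1\}$. In this section and Appendix B, inner products and norms are those of $L_2(w(x)\,dx)$, a known measure.

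Let $V_j$ be spanned by the functions $\mathbb I\{x\in\mathcal Q\}\,p(x)\,\hat g(x)^i$. Here $\mathcal Q$ is a dyadic cube of side $2^{-j}$, $p$ is a polynomial of degree at most $2\ell$, and $i\in\{0,1,2\}$. These spaces are nested, and $\dim V_j\le C2^{jd}$. Let $\Pi_j$ be the orthogonal projection onto $V_j$, with kernel $K_j$.

At level $j$, the approximation error of the risk is of order $a_j=2^{-j\beta}$, and the detection threshold is $\sigma_j=2^{jd/4}n^{-1/2}$. Define

$$j_0=\min\{j\ge0:a_j\le\sigma_j\},\quad J=\min\{j\ge j_0:a_j\le\gamma\sigma_j\text{ or }\sigma_j\ge1\},\quad b_n=\sum_{j=j_0}^Ja_j\sigma_j.$$

Let $\rho(x)=f(x)\mathbb E[\psi-\hat g\mid x]$ and $\xi(x)=f(x)\mathbb E[W\mid x]$, and set

$$Q=\|\Pi_{j_0}\rho\|^2+\sum_{j=j_0}^J\frac{a_j}{\sigma_j}\|\Pi_j\xi\|^2.$$

Although the risk is not identified, the identified quantity $Q$ controls how far the score can underestimate it.

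**Lemma 5.1 (Bias certificate).** *Under the conditions of Lemma 4.1,* $\ \mathbb E[w\mu]\le\mathbb E[w\psi]+C(Q+b_n)$.

We estimate $Q$ with the U-statistics

$$U_j(R)=\frac1{n(n-1)}\sum_{i\ne i'}w(X_i)R_i\,K_j(X_i,X_{i'})\,w(X_{i'})R_{i'}.$$

> **Algorithm 1: Valid regret interval.** Let $C_*$ be a sufficiently large constant.
>
> 1. For each $w=w_t$, compute $\hat Q=U_{j_0}(\psi-\hat g)+\sum_{j=j_0}^J(a_j/\sigma_j)U_j(W)$.
> 2. Set $\hat\theta_t^+=\frac1n\sum_iw_t(X_i)\psi_i+C_*(\max\{\hat Q,0\}+b_n+n^{-1/2})$.
> 3. Repeat step 1 for $1-Y$, obtaining $\psi'$ and $\hat Q'$. Set $\hat\theta_t^-=\frac1n\sum_iw_t(X_i)(1-\psi_i')-C_*(\max\{\hat Q',0\}+b_n+n^{-1/2})$.
> 4. Enclose $s,\bar e,\bar q$ in intervals of radius $C_*n^{-1/2}$ around their sample means.
> 5. Return the range of $F$ over the resulting box, restricted to points of $[0,1]^5$ with $\theta,s,\bar e\in[\eta,1-\eta]$.

**Theorem 5.2 (Upper bound).** *Under Assumption 3.1 and either (S) or (IV), Algorithm 1 is valid for every $n\ge2$. If $\beta\neq d/4$, then for every law in the model and every pilot,*

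$$\mathbb E\operatorname{ov}(\hat I)\le C\{r_n(\gamma)+\varepsilon^2\}.$$

*If $\beta=d/4$, the same holds with $r_n(\gamma)$ multiplied by $\log(2+1/\gamma_n)$.*

A poor pilot widens the interval but cannot invalidate it.

## 6. Lower Bounds on Regret Interval Overshoot

Fix any proposed policy $\pi$ that is not almost everywhere constant, and put $s_t=\int w_t\,dx$. In this section, assume $\eta\le s_0s_1/(32\Lambda_0)$. Call a law *flat* if $X$ is uniform and independent of $(Z,D,Y)$. The results apply to all valid procedures, including those that fit their own nuisance functions.

**Theorem 6.1 (Sensitivity models and instruments).** *Under (S) or (IV), there is a flat law $P_0$ in the model such that every valid procedure, given the exact pilot for $P_0$, satisfies*

$$\mathbb E_{P_0}\operatorname{ov}(\hat I)\ge c\,r_n(\gamma)\qquad\text{for all }n\ge C.$$

*Under (S), for every $n$ and $\varepsilon\in(0,1]$, there is also a law in the model at which this pilot has error at most $\varepsilon$ and $\mathbb E\operatorname{ov}(\hat I)\ge c\gamma\varepsilon^2$.*

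**Theorem 6.2 (Proxies).** *Under (P), there is a flat law $P_0$ at which $I_\delta(P_0)$ is a single point, yet every valid procedure has $\mathbb E_{P_0}\operatorname{ov}(\hat I)\ge c$ for every $n$ and every pilot. This holds even if validity is required only when $X$, $Z$ and $Y$ are mutually independent.*

Let $\mathcal E_n$ be the infimum, over valid procedures, of the largest expected overshoot over laws in the model paired with exact pilots.

**Corollary 6.3 (Optimal rates).** *Under the conditions of this section and for $\beta\ne d/4$,*

$$\mathcal E_n\asymp r_n(\Lambda-1)\ \text{ under (S)},\qquad\mathcal E_n\asymp r_n(0)\ \text{ under (IV)},\qquad\mathcal E_n\asymp1\ \text{ under (P)}.$$

*The first relation is uniform over $\Lambda\in[1,\Lambda_0]$. Under (S) with fixed $\Lambda>1$ and any $\beta>0$, the corresponding optimum over pilots with error at most $\varepsilon\le1$ is of order $n^{-1/2}+n^{-4\beta/(d+4\beta)}+\varepsilon^2$, with constants depending on $\Lambda$.*

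The corollary combines the three theorems. For the upper bound under (P), one reports the whole range of possible regrets.

For example, take a Lipschitz risk and twelve covariates. The optimal overshoot is of order $n^{-1/4}$ under (S) with any fixed $\Lambda>1$, and $n^{-1/6}$ with no confounding. The population interval itself grows with $\Lambda$, so this is no reason to overstate confounding. Its width also does not explain the faster rate: an instrument can leave an interval of positive width and still cost $n^{-1/6}$.

## 7. Conclusion

Under a sensitivity model or an instrument, smoothness of the risk can replace all regularity assumptions on the status quo in a valid policy comparison. Under a single proxy it cannot. Confounding and finite-sample uncertainty also interact, since the amount of confounding allowed changes the optimal rate when $\beta<d/4$.

Some gaps remain. At $\beta=d/4$, our bounds differ by the factor $\log(2+1/\gamma_n)$. We prove that the $\varepsilon^2$ term is optimal only under (S) with fixed $\Lambda>1$. Our benchmark is the $\delta$-regret interval, and we do not characterize the further identification that smoothness can provide.

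## Impact Statement

Our guarantees depend on the chosen causal assumption and on known smoothness bounds. The constant $C_*$ can be computed from the proofs, but we have not optimized it or evaluated the procedure empirically.

## Appendix A. Assumption Mapping Proofs

### A.1. Proof of Lemma 4.1

**Sensitivity models.** Including the reflected problem, the upper bounding map $\tau$ is one of

$$\Lambda y,\qquad 1-(1-y)/\Lambda,\qquad \Lambda y/(1+\gamma y).$$

Each is concave on $[0,1]$, has $\tau'\in[1/\Lambda_0,\Lambda_0]$, and has derivatives of each order bounded uniformly in $\Lambda$. Each satisfies $c\gamma\le\tau(y)-y\le\gamma$ on $[\eta,1-\eta]$.

Fix $x$, and let $A+By$ be the tangent to $\tau$ at $\hat\mu_1$. Define

$$u(e)=e+B(1-e)\in[1/\Lambda_0,\Lambda_0],\qquad H(e,g)=\frac{e\{g-A(1-e)\}}{u(e)}.$$

Concavity gives $\mu_0\le A+B\mu_1$, so $\mu\le u(e)\mu_1+A(1-e)$. Equivalently,

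$$\mathbb E[DY\mid x]=e\mu_1\ge H(e,\mu).\tag{3}$$

Direct differentiation gives

$$\partial_gH=\frac eu,\qquad\partial_e\partial_gH=\frac B{u^2},\qquad\partial_e^2H=\frac{2B(A+Bg-g)}{u^3}.$$

Since $A+B\mu-\mu\ge\tau(\mu)-\mu\ge c\gamma$, we have $\partial_e^2H(\cdot,\mu)\ge c\gamma$ on $[0,1]$.

Next, $H(\hat e,\hat g)=\hat e\hat\mu_1$ and $\partial_eH(\hat e,\hat g)=(A\hat e+B\hat\mu_1)/\hat u$. It follows that

$$\psi=\hat g+\frac{\hat u}{\hat e}\big\{DY-H(\hat e,\hat g)-\partial_eH(\hat e,\hat g)(D-\hat e)\big\},$$

because both sides equal $(\hat u/\hat e)DY+A(1-D)+B\hat\mu_1(1-D/\hat e)$. As $H$ is affine in $g$,

$$\psi-\mu-(\mu-\hat g)W=\frac{\hat u}{\hat e}\big\{DY-H(\hat e,\mu)-\partial_eH(\hat e,\mu)(D-\hat e)\big\}.$$

By (3) and Taylor's theorem, the conditional mean of the right side is at least $c\gamma(e-\hat e)^2$. Since $|\mathbb E[W\mid x]|\le C|e-\hat e|$, this proves (1).

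For (2), the definition of $\psi$ gives

$$\mathbb E[\psi\mid x]-\overline g=(1-e)\{A+B\mu_1-\tau(\mu_1)\}+\frac B{\hat e}(e-\hat e)(\mu_1-\hat\mu_1).$$

The first term lies between $0$ and $C(\mu_1-\hat\mu_1)^2$. Also $|\overline g-\hat g|\le C(|e-\hat e|+|\mu_1-\hat\mu_1|)$. These bounds and the bound on $\mathbb E[W\mid x]$ give (2).

**Instruments.** With $z=\hat z_0(x)$, the left side of (1) equals $(\lambda_z/\hat\lambda_z)\{1-q_0(x,z)-\mu\}$, which is nonnegative. Moreover, $\mathbb E[W\mid x]=\lambda_z/\hat\lambda_z-1$ and $\mathbb E[\psi-\hat g\mid x]=(\lambda_z/\hat\lambda_z)(\hat q_0-q_0)(x,z)$. Hence

$$\mathbb E[\psi\mid x]-\overline g=\Big(\frac{\lambda_z}{\hat\lambda_z}-1\Big)(\hat q_0-q_0)(x,z)+\max_{z'}q_0(x,z')-q_0(x,z).$$

These identities give (2). ∎

## Appendix B. Estimation Proofs

### B.1. Resolution Levels

Since $a_0>\sigma_0$, we have $j_0\ge1$. The ratio $a_j/\sigma_j$ decreases geometrically, so the minimality of $j_0$ and $J$ gives

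$$a_{j_0}\le\sigma_{j_0}\le Ca_{j_0},\qquad\sum_{j\ge j_0}\frac{a_j}{\sigma_j}\le C,\qquad a_J\le\sigma_J\le C,\qquad\gamma\sigma_J\le Ca_J.\tag{4}$$

The condition defining $j_0$ is $2^j\ge n^{2/(d+4\beta)}$. The stopping condition for $J$ is $2^j\ge(n/\gamma_n^2)^{2/(d+4\beta)}$. Since $\gamma_n\le\Lambda_0$, it follows that $2^J\asymp(n/\gamma_n^2)^{2/(d+4\beta)}$.

Now $a_j\sigma_j=n^{-1/2}2^{j(d/4-\beta)}$. Summing gives

$$\begin{cases}b_n\asymp a_J\sigma_J\asymp r_n(\gamma)\ge cn^{-1/2},&\beta<d/4,\\ b_n\le Cn^{-1/2}\log(2+1/\gamma_n),&\beta=d/4,\\ b_n\le Cn^{-1/2},&\beta>d/4.\end{cases}\tag{5}$$

### B.2. Proof of Lemma 5.1

Put $\Delta=\mu-\hat g$ and $\Sigma=\rho-\Delta(f+\xi)$. Multiplying (1) by $f$ shows that $\Sigma\ge c\gamma\xi^2\ge0$. Define the total slack $S=\langle\Sigma,1\rangle$. Then

$$\mathbb E[w\mu]-\mathbb E[w\psi]=-S-\langle\Delta,\xi\rangle.$$

It therefore suffices to prove $|\langle\Delta,\xi\rangle|\le S+C(Q+b_n)$.

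On each level-$j$ cube, let $p_j$ be the degree-$\ell$ Taylor polynomial of $\mu$ at the center. Then $|\mu-p_j|\le Ca_j$. With $\Phi=p_{j_0}-\hat g$, decompose

$$\Delta=\Phi+\sum_{j=j_0+1}^J(p_j-p_{j-1})+(\mu-p_J).$$

**Coarse term.** The function $\Phi$ is bounded by a constant, and both $\Phi$ and $\Phi^2$ belong to $V_{j_0}$. Taking the inner product of the definition of $\Sigma$ with $\Phi$ gives

$$\langle\Phi^2,f\rangle=\langle\Phi,\rho\rangle-\langle\Phi^2,\xi\rangle-\langle\Phi,(\Delta-\Phi)(f+\xi)\rangle-\langle\Phi,\Sigma\rangle.$$

Let $M=\|\Pi_{j_0}\rho\|+\|\Pi_{j_0}\xi\|+a_{j_0}$. Each of the first three terms on the right is at most $CM\|\Phi\|$ in absolute value. The last is at most $CS$ in absolute value, because $\Sigma\ge0$.

Thus $\eta\|\Phi\|^2\le C(M\|\Phi\|+S)$, which implies $\|\Phi\|\le C(M+\sqrt S)$. Using (4),

$$|\langle\Phi,\xi\rangle|\le\|\Phi\|M\le S/2+CM^2\le S/2+C(Q+b_n).$$

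**Intermediate terms.** The difference $p_j-p_{j-1}$ belongs to $V_j$ and is bounded by $Ca_j$. Hence

$$|\langle p_j-p_{j-1},\xi\rangle|\le Ca_j\|\Pi_j\xi\|\le C\Big(a_j\sigma_j+\frac{a_j}{\sigma_j}\|\Pi_j\xi\|^2\Big).$$

These terms sum to at most $C(Q+b_n)$.

**Fine term.** We have $|\langle\mu-p_J,\xi\rangle|\le Ca_J\|\xi\|$. If $\sigma_J\ge1$, this is at most $Ca_J\sigma_J$ because $\xi$ is bounded. Otherwise $a_J\le\gamma\sigma_J$. In that case $\gamma>0$ and $\|\xi\|^2\le CS/\gamma$, so

$$|\langle\mu-p_J,\xi\rangle|\le S/2+Ca_J^2/\gamma\le S/2+Ca_J\sigma_J.$$

Adding the three bounds completes the proof. ∎

### B.3. Proof of Theorem 5.2

**Moments of $\hat Q$.** Let $R$ be $\psi-\hat g$ or $W$, and let $\rho_R$ be $\rho$ or $\xi$, respectively. Given one observation, the kernel of $U_j(R)$ has conditional mean $w(X)R\,(\Pi_j\rho_R)(X)$. Therefore $\mathbb EU_j(R)=\|\Pi_j\rho_R\|^2$ and $\mathbb E\hat Q=Q$.

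Since $w^2f\le w/\eta$, this conditional mean has second moment at most $C\|\Pi_j\rho_R\|^2$. The kernel itself has second moment at most

$$C\iint K_j(x,x')^2w(x)w(x')\,dx\,dx'=C\dim V_j.$$

Hoeffding's variance formula gives $\operatorname{Var}U_j(R)\le C(\|\Pi_j\rho_R\|^2/n+\sigma_j^4)$. Adding standard deviations, and applying Cauchy–Schwarz with (4), yields

$$\operatorname{sd}(\hat Q)\le C\big(\sqrt{Q/n}+b_n\big).\tag{6}$$

**Validity.** By Chebyshev's inequality and (6), with probability at least $1-\alpha/14$,

$$Q\le\hat Q+C\big(\sqrt{Q/n}+b_n\big)\le\hat Q+Q/2+C(n^{-1}+b_n).$$

Also with probability at least $1-\alpha/14$, the sample mean of $w\psi$ is within $Cn^{-1/2}$ of its expectation. For large enough $C_*$, Lemma 5.1 then gives $P(\theta_t>\hat\theta_t^+)\le\alpha/7$.

Applied to $1-Y$, the lemma reads $\mathbb E[w\mu]\ge\mathbb E[w(1-\psi')]-C(Q'+b_n)$, so $P(\theta_t<\hat\theta_t^-)\le\alpha/7$ as well. Each of the three intervals in step 4 fails with probability at most $\alpha/7$. The true parameter satisfies the restrictions in step 5, so a union bound proves validity.

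**Overshoot.** By (2) and (4), $Q\le C\varepsilon^2$ and $|\mathbb E[w_t\psi]-\overline\theta_t|\le C\varepsilon^2$. Together with (6), this gives

$$\mathbb E(\hat\theta_t^+-\overline\theta_t)_+\le C(\varepsilon^2+b_n+n^{-1/2}).$$

The same bound holds for $\mathbb E(\underline\theta_t-\hat\theta_t^-)_+$, and for the expected errors of the endpoints in step 4. Let $N$ be the sum of all these errors. Every point used in step 5 lies within $\ell_1$ distance $N$ of the population box

$$[\underline\theta_1,\overline\theta_1]\times[\underline\theta_0,\overline\theta_0]\times\{(s,\bar e,\bar q)\}.$$

If $N\le\eta/2$, then $\theta$, $s$ and $\bar e$ stay in $[\eta/2,1-\eta/2]$ along the segment to the nearest point of that box. The gradient of $F$ is bounded there, so $\operatorname{ov}(\hat I)\le CN$.

If $N>\eta/2$, use $R^*\in I_\delta(P)$ and the boundedness of $F$ on the set in step 5. These again give $\operatorname{ov}(\hat I)\le CN$. Taking expectations and applying (5) finishes the proof. ∎

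## Appendix C. Lower Bound Proofs

### C.1. A Region Where All Five Regrets Are Monotone

Set

$$y_*=\frac1{4\Lambda_0},\qquad r_0=\frac{s_0s_1y_*}4,\qquad e_*=1-\frac{r_0}2.$$

The condition on $\eta$ in §6 says $\eta\le r_0/2$. Every law below has uniform $X$, $\bar e=e_*$, $\bar q=e_*y_*$ and $|\mu-y_*|\le r_0$. Each therefore satisfies part 1 of Assumption 3.1.

With $(s,\bar e,\bar q)$ fixed at these values, consider $F$ on the square

$$\mathcal N=\{(\theta_1,\theta_0):|\theta_t-s_ty_*|\le r_0\text{ for }t=0,1\}.$$

On this square,

$$\theta_1-\bar q\le-s_0y_*+\tfrac32r_0<0,\qquad\theta_1-\bar q+\bar e-s\ge s_0(1-y_*)-\tfrac32r_0>0,\qquad\bar e>s.$$

These inequalities show that $\partial_{\theta_0}F\ge0$ for TPR, TNR and NPV, respectively. For utility and PPV this derivative is zero.

For utility, $\partial_{\theta_1}F-\partial_{\theta_0}F$ is a positive constant. For the other four measures it equals $1/\theta$, $1/(1-\theta)$, $1/s$ and $1/(1-s)$. Hence, on $\mathcal N$,

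$$\partial_{\theta_0}F\ge0,\qquad\partial_{\theta_1}F-\partial_{\theta_0}F\ge c.\tag{7}$$

### C.2. Random Signs

Let $\varphi$ be supported on the unit cube, with $|\varphi|\le1$ and $\int\varphi=0$. Let $x_1,\dots,x_k$ be the lower corners of the $k=2^{jd}$ level-$j$ cubes. For $\omega$ uniform on $\{-1,1\}^k$, set

$$h_\omega(x)=\sum_i\omega_i\,\varphi(2^j(x-x_i)).$$

Suppose an observation from $P_\omega$ has density $1+h_\omega(X)\zeta$ relative to a flat law $P_0$. Here $\zeta$ is a mean-zero function of the observed variables other than $X$. Write $\bar P=\mathbb E_\omega P_\omega^n$ and $v=\mathbb E_0\zeta^2\int\varphi^2$. For independent $\omega,\omega'$,

$$1+\chi^2(\bar P,P_0^n)=\mathbb E\Big(1+\frac vk\sum_i\omega_i\omega_i'\Big)^n\le\cosh(nv/k)^k\le\exp\Big(\frac{n^2\|\zeta\|_\infty^4}{2k}\Big).\tag{8}$$

Total variation distance is at most $\sqrt{\chi^2}$.

### C.3. Perturbed Laws

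Let $|a|$ and $\sigma\ge0$ be smaller than a sufficiently small constant. Let $h:[0,1]^d\to[-1,1]$ satisfy $\int h=0$. We construct a law $P_h$ whose risk is $G(h(x))$. The law $P_0$ is the case $h=0$, and we write $g_*=G(0)$.

**Under (S).** Take

$$e=e_*+\sigma h,\qquad\mu_1=y_*-\frac{ae_*h}{e},\qquad\mu_0=\overline\tau(\mu_1).$$

Then $e\mu_1=e_*y_*+(y_*\sigma-e_*a)h$, so the observed conditional probabilities are affine in $h$.

Put $B_*=\overline\tau'(y_*)$. Expand $\overline\tau$ at $y_*$ in $G=e\mu_1+(1-e)\overline\tau(\mu_1)$, and use $e_*/e=1-\sigma h/e$. This gives

$$G(h)=g_*-(c_1a+c_2\sigma)h+\{c_3(h)\,a\sigma-c_4(h)\,a^2\}h^2,\tag{9}$$

where $c_1=e_*+B_*(1-e_*)$, $c_2=\overline\tau(y_*)-y_*$ and $c_3=B_*/e$. The term with $c_4$ is the Taylor remainder, and concavity makes $c_4$ nonnegative. Thus

$$c_1\asymp1,\qquad c_2\asymp\gamma,\qquad c_3\asymp1,\qquad0\le c_4\le C.$$

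**Under (IV).** Put $e^{(1)}=1-r_0/4$ and $e^{(0)}=1-3r_0/4$. Take $\lambda_1=\frac12+\sigma h$ and

$$q_1(x,z)=e^{(z)}y_*,\qquad q_0(x,z)=e^{(z)}(1-y_*)+\frac{zah}{2\lambda_1},\qquad\mu=1-q_0(x,1).$$

For small $|a|$, we have $q_1(x,z)\le\mu\le1-q_0(x,z)$ for both values of $z$. Given $(x,z)$, assign probability $\mu-q_1$ to $\{D=0,Y=1\}$ and $1-\mu-q_0$ to $\{D=0,Y=0\}$. Then $Y\perp Z\mid X$.

The conditional probabilities of $(Z,D,DY)$ given $x$ are again affine in $h$. The risk is $G(h)=g_*-ah+a\sigma h^2/\lambda_1$, which is (9) with $c_1=1$, $c_2=c_4=0$ and $c_3=1/\lambda_1$.

**Shared properties.** Both constructions satisfy the following.

1. The observed density relative to $P_0$ is $1+h\zeta$, with $\|\zeta\|_\infty\le C(|a|+\sigma)$. Since $\int h=0$, we have $\bar e=e_*$ and $\bar q=e_*y_*$.
2. The derivatives of $G$ of orders $1,\dots,\ell+1$ are bounded by $C(|a|+\gamma\sigma)$. This is immediate under (IV). Under (S), it follows from the chain rule and the identity
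$$G(h)-g_*=-c_2\sigma h-e_*ah+(1-e)\{\overline\tau(\mu_1)-\overline\tau(y_*)\}.$$
3. Under $P_0$, both risk bounds lie within $r_0/2$ of $y_*$, and the risk equals its upper bound. By (7), the regret $R_0$ of $P_0$ equals $\max I_\delta(P_0)$.

### C.4. Proof of Theorem 6.1

Give the procedure the exact pilot for $P_0$. Let $c_0>0$ be a sufficiently small constant.

The first two steps use the following argument. Suppose a prior on the model gives $R^*\ge R_0+r$ with probability at least $1-(1-\alpha)/4$. Suppose also that its sample mixture is within total variation $(1-\alpha)/2$ of $P_0^n$. Validity then implies

$$P_0(\sup\hat I\ge R_0+r)\ge(1-\alpha)/4.$$

By property 3, $\mathbb E_{P_0}\operatorname{ov}(\hat I)\ge(1-\alpha)r/4$.

**Step 1: the rate $n^{-1/2}$.** Since $\pi$ is not constant, there is a fixed smooth $h$ with $|h|\le1$, $\int h=0$ and $\int\pi h<0$. Take $\sigma=0$ and $a=c_0/\sqrt n$. By property 2, $P_h$ belongs to the model.

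By (9), $\theta_1$ increases by $c_1a|\int\pi h|+O(a^2)$, and $\theta_0$ decreases by $c_1a|\int\pi h|+O(a^2)$. By (7), the regret increases by at least $ca$. Finally, $\chi^2(P_h^n,P_0^n)\le(1+Ca^2)^n-1\le\exp(Cc_0^2)-1$, so the argument above applies.

**Step 2: the rate for $\beta<d/4$.** Take a nonzero smooth $\varphi$ supported in the open unit cube. Use $h_\omega$ at level $J$, with

$$\sigma=c_0\sigma_J,\qquad a=c_0^2a_J.$$

By (4), we have $\sigma\le Cc_0$, $a\le c_0\sigma$ and $a+\gamma\sigma\le Cc_0a_J$.

We first check smoothness. By property 2, derivatives of $G(h_\omega)-g_*$ of order $i\le\ell+1$ are bounded by $Cc_02^{J(i-\beta)}$. An order-$\ell$ derivative therefore changes between $x$ and $x'$ by at most

$$Cc_02^{J(\ell-\beta)}\min\{1,2^J|x-x'|\}\le Cc_0|x-x'|^{\beta-\ell}.$$

Thus every $P_{h_\omega}$ belongs to the model. Since $n^2\sigma_J^4=k$, (8) gives $\chi^2\le\exp(Cc_0^4)-1$.

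We next bound the increase in regret. Because $a\le c_0\sigma$, (9) gives

$$\theta_t-s_tg_*\ \ge\ -(c_1a+c_2\sigma)\int w_th_\omega+c\,a\sigma\int w_th_\omega^2.\tag{10}$$

The function $h_\omega^2$ does not depend on $\omega$ and has period $2^{-J}$ in each coordinate. Hence $\int w_th_\omega^2\to s_t\int\varphi^2>0$. This is clear for continuous $w_t$ and follows in general by $L_1$ approximation. The convergence is uniform in $\Lambda$ because $J\ge j_0\to\infty$.

The first term on the right of (10) has mean zero and standard deviation at most $Cc_0a_J/\sqrt k$. Since $k\ge n^{2d/(d+4\beta)}\ge n$, the ratio of this standard deviation to $a\sigma$ is at most

$$Cc_0^{-2}\sqrt n\,k^{-3/4}\le Cc_0^{-2}n^{-1/4}.$$

By Chebyshev's inequality, with prior probability tending to one, $\theta_t\ge s_tg_*+ca\sigma$ for both values of $t$. On this event (7) gives $R^*\ge R_0+ca\sigma$. By (5), $a\sigma\asymp r_n(\gamma)$, which proves the first claim.

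**Step 3: the term $\gamma\varepsilon^2$.** Work under (S) with $\gamma>0$. Let $\varphi$ equal $1$ on half of the unit cube and $-1$ on the other half. Take $\sigma=c_0\varepsilon$ and $a=-c_2\sigma/c_1$, so that $a\asymp-\gamma\sigma$.

Keep the observed law of $P_{h_\omega}$, but redefine $\mu_0$ so that the risk is the constant $y_*$. Then

$$|\mu_0-\mu_1|=\frac{|y_*-\mu_1|}{1-e}\le C\gamma\sigma.$$

Both bounding maps differ from $\mu_1$ by at least $c\gamma$, so this law satisfies (S) for small $c_0$. The pilot's error is at most $C\sigma\le\varepsilon$.

The identified upper bound is still $G(h_\omega)$. The linear term in (9) vanishes and $h_\omega^2=1$, so $\overline g\le g_*-c\gamma\sigma^2$. For small $c_0$, the identified rectangle lies in $\mathcal N$. By (7), each of these laws has

$$\max I_\delta\le R_0-c\gamma\sigma^2.$$

Validity at $P_0$ gives $P_0(R_0\in\hat I)\ge1-\alpha$. Choose $j$ so large that (8) makes the total variation at most $(1-\alpha)/2$. Then, under some $\omega$, the interval contains $R_0$ with probability at least $(1-\alpha)/2$. Its expected overshoot there is at least $c\gamma\varepsilon^2$. ∎

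**Remark C.1.** The laws used under (S) also satisfy the original sensitivity models, with confounder $U=Y$. For Rosenbaum's model, this is equivalent to the second pair of bounds. For the MSM, one also needs $(1-\mu_0)/(1-\mu_1)\in[1/\Lambda,\Lambda]$. This follows from the first pair because these laws have $\mu_1\le2y_*\le1/(1+\Lambda)$.

### C.5. Proof of Theorem 6.2

Use the $\pm1$-valued functions $h_\omega$ of Step 3, and put $a=r_0y_*/4$. Let $X$, $Z$ and $Y$ be independent, with $X$ uniform, $Z$ a fair coin and

$$P(Y=1)=y_*+(1-e_*)a.$$

Choose the status quo so that

$$P(D=1\mid x,z)=e_*,\qquad\mu_1(x,z)=y_*+a(2z-1)h_\omega(x).$$

Such a policy exists because $e_*a<(1-e_*)\min\{y_*+a,\,1-y_*-a\}$. This inequality ensures that $P(D=1,Y=y\mid x,z)<P(Y=y)$ for both values of $y$.

Averaging over $z$ gives $\mu_1(x)=y_*$, and therefore

$$\mu_0(x)=y_*+a=\max_z\mu_1(x,z).$$

So (P) holds, and the risk is constant.

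Let $P_0$ be the same construction with $a=0$. It is flat, and $I_\delta(P_0)=\{R_0\}$. By (7), every $P_\omega$ has regret at least $R_0+c(1-e_*)a$.

The observed density has the form $1+h_\omega\zeta$ with $\|\zeta\|_\infty\le C$. For fixed $n$, (8) shows that the mixture converges to $P_0^n$ in total variation as $j\to\infty$. Validity therefore gives

$$\mathbb E_{P_0}\operatorname{ov}(\hat I)\ge(1-\alpha)\,c\,(1-e_*)\,a,$$

and the right side is positive and does not depend on $n$. ∎
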